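# With a fixed number of labels, the DS dimension is EXP-complete but (2+ε)-approximable in the polynomial hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract**

*Schäfer proved that deciding the Vapnik-Červonenkis dimension of a class generated by a circuit is $\Sigma_3^p$-complete. We ask what happens when concepts take a fixed number $q$ of values instead of two. The parameter governing learning is then the Daniely–Shalev-Shwartz (DS) dimension. We show that a third label makes the problem* EXP*-complete, even if an error of one percent is allowed. Nevertheless, for every $q$ the dimension can be approximated in the polynomial hierarchy to within any constant factor above 2. This factor is optimal: for every factor below 2 there is a $q$ for which the problem is* EXP*-complete.*

## 1 Introduction

The Vapnik-Červonenkis (VC) dimension measures how many examples are needed to learn a class of two-valued concepts. For concepts with more values, this role belongs to the DS dimension of Daniely and Shalev-Shwartz [3]. Brukhim *et al.* [2] proved that a class is learnable exactly when its DS dimension is finite. Pabbaraju [13], building on Hanneke *et al.* [7], showed that the DS dimension determines the number of examples up to a constant factor.

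Call two words *$j$-neighbors* if they differ in position $j$ and nowhere else. A *pseudo-cube* is a finite nonempty set of words in which every word has a $j$-neighbor for every position $j$. The DS dimension of a class is the size of the largest set of points on which the patterns of the class include a pseudo-cube. With two labels the only pseudo-cube is the whole cube, and we recover the VC dimension.

The complexity of the two-label case is well understood. For classes given by matrices it was classified by Papadimitriou and Yannakakis [14]; see [10] for approximation. Schäfer [15] argued that natural classes are better described by a circuit $C(i,x)$ computing the value of the $i$th concept on $x$. He proved that the problem is then $\Sigma_3^p$-complete, and asked about approximations. Mossel and Umans [11] showed that a factor of $2-\varepsilon$ is still $\Sigma_3^p$-hard, while a factor of 2 can be achieved in **AM**. They also treated a $q$-ary VC dimension, a different parameter, for which the threshold is $q$.

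Suppose now that the circuit has $q$ possible outputs, where $q$ is fixed. How hard is its DS dimension? Known results give only a rough answer. The Natarajan dimension [12] can be decided in $\Sigma_3^p$ by Schäfer's argument, and it is within a factor $O(\log q)$ of the DS dimension (see [7]). Computability in multiclass learning is studied in [5], but we know of no published classification of our problem. We prove the following.

- With three labels, deciding the DS dimension is **EXP**-complete, and so is approximating it to within 1.01 (Theorem 2.6).
- For every $q$ and every $\alpha>2$, approximating it to within $\alpha$ is in the polynomial hierarchy **PH** (Theorem 3.4).
- For every $\alpha<2$ there is a constant $q$ for which approximating it to within $\alpha$ is **EXP**-complete (Theorem 4.1).

So the third label makes the problem provably intractable. Yet no fixed number of labels pushes this beyond the factor 2. Above that factor there is a polynomial-time algorithm if and only if $\mathbf P=\mathbf{NP}$. A precedent for a threshold at 2 in a problem solved by repeated deletion is the high degree subgraph problem of Anderson and Mayr [1].

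## 2 Computing the DS dimension

A concept is a function from a finite universe to $Y=\{0,\ldots,q-1\}$. We write $H|_S$ for the set of restrictions to $S$ of the members of $H$. Logarithms are binary unless written $\ln$.

**Definition 2.1** *A class $H$* shatters *$S$ if $H|_S$ contains a pseudo-cube. The* DS dimension *$DS(H)$ is the largest size of a shattered set.*

A circuit $C(i,x)$ with values in $Y$ generates the class of the functions $C(i,\cdot)$. We write $DS(C)$ for its dimension.

DS$_q$ DIMENSION
*Instance:* A circuit $C$ with values in $Y$, and a positive integer $d$.
*Question:* Is $DS(C)\ge d$?

For $\alpha>1$, the problem $\alpha$-GAP DS$_q$ asks the same question under the promise that either $DS(C)\ge d$ or $DS(C)\le d/\alpha$.

Projections of pseudo-cubes are pseudo-cubes. Moreover, sorting the words of a pseudo-cube by their first label splits it into at least two pseudo-cubes on the remaining positions. This gives the following.

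**Fact 2.2** *Subsets of shattered sets are shattered. A class that shatters $d$ points has at least $2^d$ members, so $DS(C)\le |C|$.*

**Lemma 2.3** DS$_q$ DIMENSION *is in* **EXP**.

**Proof** We may assume $d\le|C|$. For each set $S$ of $d$ points, list the patterns on $S$, and keep deleting patterns that lack a neighbor in some position. Something remains exactly if $S$ is shattered. □

For the lower bound we need two standard facts.

**Fact 2.4** *(a) Let $1/\theta$ be an integer. If sets of density at least $\theta$ have pairwise intersections of density at most $\theta^2/2$, there are fewer than $2/\theta$ of them.*

*(b) (Guruswami and Sudan [6]) Given $M$ distinct points of $\mathbb F^2$, all polynomials of degree at most $N$ passing through more than $\sqrt{NM}$ of them can be listed in time polynomial in $M$, $N$ and $|\mathbb F|$.*

Part (a) holds because, by inclusion-exclusion, $2/\theta$ such sets would have a union of density greater than 1.

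The next lemma is the source of both hardness results. Its proof simulates an existential pebble game [9] on a Horn formula. As in [11], robustness comes from a list-decodable code.

**Lemma 2.5** *Let $A\in\mathbf{EXP}$, let $\delta$ be a power of $1/2$, and let $k=44+8\log(1/\delta)$. From a string $z$ we can compute in polynomial time a membership circuit for, and one member of, a set $H\subseteq(\{0,1,2\}^k)^n$, where $n\ge|z|$. Calling the $n$ groups of $k$ positions* registers, *we have:*

1. *If $z\in A$, then $H$ contains a pseudo-cube.*
2. *If $z\notin A$, then $H$ shatters no union of $\delta n$ registers.*

**Proof** Consider the tableau of an exponential-time one-tape machine deciding $A$ on $z$. For each time, tape cell and tableau symbol, introduce a variable saying that the cell holds that symbol at that time. Let $\Phi$ consist of

- unit clauses stating the initial configuration,
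- implications deriving each entry from the three entries above it, and
- negative unit clauses forbidding the rejecting state.

The *true value* of a variable is its value in the actual computation. If $z\in A$, the true values satisfy $\Phi$.

*The code.* Set $\theta=\delta/16$ and $Q=8/\theta^2$, so that $k=4\log Q$. Identify the variables with distinct polynomials of degree at most $N$ with coefficients in $\{0,1\}$, where $N\ge|z|$ is polynomial in $|z|$. Let $\mathbb F$ be the smallest extension of $GF(Q)$ with more than $NQ^2$ elements, and let $\mathrm{Tr}:\mathbb F\to GF(Q)$ be the trace. There are $n=|\mathbb F|^2$ registers, one for each $j=(\xi,\lambda)\in\mathbb F^2$. For a variable $v$ put
$$c_j(v)=\mathrm{Tr}(\lambda\, v(\xi)).$$
For distinct variables $u,v$, the fraction of $j$ with $c_j(u)=c_j(v)$ is at most $N/|\mathbb F|+1/Q\le\theta^2/4$.

*The class.* A register may hold any word of $\{0,1,2\}^k$ containing at most one 2. For $a\in GF(Q)$, let $\hat a\in\{0,1\}^k$ be the binary name of $a$ with every bit written four times. A register holding a *binary* word at Hamming distance $b\le1$ from $\hat a$ has *question* $a$ and *answer* $b$. All other contents have no question.

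Register $j$ *matches* $v$ if its question is $c_j(v)$. In a given word, $v$ is *prominent* if at least $\theta n$ registers match it. The word *asserts* $v=b$ if at least $2\theta n$ registers match $v$ and have answer $b$. It *refutes* a clause if, for each literal of the clause, it asserts the value that makes the literal false. Let $H$ be the set of words with legal register contents that refute no clause of $\Phi$. It contains the word $x_0$ in which every register holds $20\cdots0$.

By Fact 2.4(a), fewer than $2/\theta$ variables are prominent in any word. To decide membership in $H$ it suffices to list them. Call $(\xi,\beta)\in\mathbb F^2$ a candidate if register $(\xi,\lambda)$ has question $\mathrm{Tr}(\lambda\beta)$ for at least $\theta|\mathbb F|/2$ values of $\lambda$. Since $1/Q=(\theta/2)^2/2$, Fact 2.4(a) allows fewer than $4/\theta$ candidates for each $\xi$. By averaging, a prominent $v$ passes through at least $\theta|\mathbb F|/2$ candidates. This exceeds $\sqrt{4N|\mathbb F|/\theta}$, so Fact 2.4(b) finds $v$ in polynomial time.

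(1) Suppose $z\in A$. Starting from $x_0$, let an opponent repeatedly name a position whose label we must change. We give a strategy that never leaves $H$. The words reachable under it then form a pseudo-cube.

Let the position named lie in register $j$.

- If the register is binary, write a 2.
- If it has a 2 in another position, flip the bit named.
- If the position named holds the 2, there are two binary words to choose from. If one of them has no question, choose it.

In the remaining case both words have the same question $a$, because the words $\hat a$ are at distance at least 4 from each other. Their answers are different. Among the prominent variables $v$ with $c_j(v)=a$, take one that has been prominent without interruption for the longest time, and answer with its true value. If there is none, answer 0.

We claim that no false value is ever asserted. Consider a prominent variable $v$, and let $\tau$ be the time at which its current period of prominence began. At time $\tau$ exactly $\theta n$ registers matched $v$. Suppose register $j$ came to match $v$ later and received the wrong answer for $v$. That answer was given for some $u\ne v$ with $c_j(u)=c_j(v)$, and by our rule $u$ was prominent at time $\tau$. There are fewer than $2/\theta$ such $u$. So the number of registers that match $v$ with the wrong answer is at most
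$$\theta n+\frac2\theta\cdot\frac{\theta^2n}4<2\theta n.$$
This proves the claim. As the true values satisfy $\Phi$, no clause is ever refuted.

(2) Suppose $z\notin A$, and let $P$ be a pseudo-cube in the restriction of $H$ to $\delta n$ registers. By passing to neighbors in $P$ we can give any of these registers any question $a$, leaving the others unchanged. First change each position holding the bit opposite to that of $\hat a$. It becomes correct or becomes 2. Then change the 2, if there is one. The result is binary and within distance 1 of $\hat a$.

Divide the registers into four groups of $4\theta n$. If all registers of a group match $v$, that group alone asserts a value for $v$. The assertion holds in every extension of the word to a member of $H$.

We show, by induction on the time in the tableau, that in no word of $P$ does a group assert $v=0$ for a variable $v$ whose true value is 1. At time 0 this would refute a unit clause. At a later time, leave that group unchanged and make the other three groups match the three true variables from which $v$ is derived. By induction they assert the value 1, so an implication is refuted. This is impossible.

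Finally, make a group match a true variable containing the rejecting state. The group must assert the value 1, which refutes a negative unit clause. Hence $P$ does not exist. □

Such a set $H$ is generated by a circuit of polynomial size. We use the word itself as the index, replace invalid indices by the known member, and give surplus points a constant label.

**Theorem 2.6** *For every $q\ge3$, both* DS$_q$ DIMENSION *and* $1.01$-GAP DS$_q$ *are* **EXP**-*complete.*

**Proof** Apply Lemma 2.5 with $\delta=1/4$ and $k=60$. If $z\in A$, the dimension is $60n$. A set omitting at most $3n/4$ positions contains $n/4$ whole registers. So if $z\notin A$, the dimension is less than $59.25n<60n/1.01$. □

## 3 Factors above two

The deletion procedure of Lemma 2.3 may need exponentially many rounds. We replace it by one that needs constantly many. Each round deletes the words whose labels can be predicted by a plurality vote of the words still present. Concentrating on the cases that remain hard is familiar from boosting [16]; here it is applied to concepts rather than to examples.

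Fix $0<\varepsilon<1/10$, consider words in $Y^n$, and let $t=\lceil\varepsilon n\rceil$. A *predictor* $g$ receives a partial word and a further position, and returns a label. Choose a uniformly random ordering $\pi$ of the positions and a uniformly random $i$ with $n-t<i\le n$. Let $\mathrm{err}(g,x)$ be the probability that $g$ mispredicts $x_{\pi(i)}$ from the labels of $x$ at $\pi(1),\ldots,\pi(i-1)$.

**Lemma 3.1** *Let $B\subseteq Y^n$ be a pseudo-cube and $g$ a predictor. The fraction of $x\in B$ with $\mathrm{err}(g,x)<1/2-2\varepsilon$ is at most $e^{-2\varepsilon^2t}/(2\varepsilon)$.*

**Proof** Let $x$ be uniform in $B$. Given all other labels, $x_j$ is uniform on at least two values. Hence, given any subset of the other labels, no value of $x_j$ has probability above $1/2$.

For fixed $\pi$, each of the $t$ predictions therefore fails with probability at least $1/2$, whatever happened before. By Hoeffding's inequality, fewer than $(1/2-\varepsilon)t$ of them fail with probability at most $e^{-2\varepsilon^2t}$. If $\mathrm{err}(g,x)<1/2-2\varepsilon$, this event occurs for at least a $2\varepsilon$ fraction of the orderings. Now apply Markov's inequality. □

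For classes of small dimension we use the following theorem.

**Fact 3.2** (Pabbaraju [13, Theorem 1]) *If $V\subseteq Y^I$ is finite and $DS(V)\le D$, then*
$$\sum_{j\in I}\Bigl(|V|-\bigl|V|_{I\setminus\{j\}}\bigr|\Bigr)\le D\,|V|.$$

Call $g$ a *plurality predictor* for $W\subseteq Y^n$ if it has the following property. On every partial word that extends to a member of $W$, it returns a label whose conditional probability, under the uniform distribution on $W$, is within $\varepsilon$ of the largest.

**Lemma 3.3** *Let $DS(W)\le(1/2-5\varepsilon)(1-\varepsilon)n$, and let $g$ be a plurality predictor for $W$. Then at most $e^{-\varepsilon^3n/2}|W|$ words $x\in W$ have $\mathrm{err}(g,x)\ge1/2-3\varepsilon$.*

**Proof** Let $D=DS(W)$. We first recall the one-inclusion predictor $g^*$ (see [8, 3]). Let $I$ be a set of $i>n-t$ positions. By Fact 3.2, the words of any $V\subseteq W|_I$ have together at least $(i-D)|V|$ restrictions to sets of $i-1$ positions. By Hall's theorem we can assign to each word of $W|_I$ a set of $i-D$ of its own restrictions, with no restriction assigned twice. Let $g^*$ complete an assigned restriction to the word that owns it.

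Given $I=\{\pi(1),\ldots,\pi(i)\}$, the position $\pi(i)$ is uniform in $I$, so $g^*$ errs with probability at most $D/i$. Since $i\ge(1-\varepsilon)n$,
$$\mathrm{err}(g^*,x)\le1/2-5\varepsilon\qquad\text{for all }x\in W.$$

We do not need to compute $g^*$; we only compare $g$ with it. Let $V$ now be the set of words counted in the lemma, and assume it is nonempty. Choose $x$ uniformly in $V$, and $\pi$ and $i$ as before. Let $\mu$ and $\nu$ be the conditional distributions of the label at $\pi(i)$, given the preceding labels of $x$, under the uniform distributions on $V$ and on $W$ respectively.

If $g$ predicts $a$ and $g^*$ predicts $a^*$, then $\nu(a^*)\le\nu(a)+\varepsilon$. By Pinsker's inequality,
$$\mu(a^*)-\mu(a)\le\varepsilon+\|\mu-\nu\|_1\le\varepsilon+\sqrt{2\,\mathrm{KL}(\mu\|\nu)}.$$
The expectation of the left side is the average over $V$ of $\mathrm{err}(g,x)-\mathrm{err}(g^*,x)$, which is at least $2\varepsilon$. For each $\pi$, the chain rule shows that the expected divergences at all $n$ positions sum to $\ln(|W|/|V|)$. Jensen's inequality now gives
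$$2\varepsilon\le\varepsilon+\sqrt{\frac{2\ln(|W|/|V|)}{t}}.$$
Hence $\ln(|W|/|V|)\ge\varepsilon^2t/2\ge\varepsilon^3n/2$. □

**Theorem 3.4** *For every $q$ and every $\alpha>2$, the problem* $\alpha$-GAP DS$_q$ *is in* **PH**.

**Proof** Choose a rational $\varepsilon$ with $1/\alpha\le(1/2-5\varepsilon)(1-\varepsilon)$. Let $r=\lfloor2\varepsilon^{-3}\ln q\rfloor+1$, and choose $n_0$ with $re^{-2\varepsilon^3n_0}<2\varepsilon$.

Let $(C,n)$ be an instance. If $n>|C|$ we reject. If $n<n_0$, we guess $n$ points and at most $q^n$ concepts forming a pseudo-cube on them.

Otherwise guess a set $S$ of $n$ points, and let $W_0$ be the set of patterns on $S$. Membership in $W_0$ is in **NP**. We define $W_1\supseteq\cdots\supseteq W_r$ using Stockmeyer's theorem [17] in its relativized form: the number of strings of a given length satisfying a $\Sigma_j^p$ predicate can be approximated to within any fixed factor above 1, in deterministic polynomial time with a $\Sigma_{j+2}^p$ oracle.

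Given $W_s$, let $g_s$ estimate, for each label, the number of words of $W_s$ that extend the given partial word by that label. It returns the first label with the largest estimate. If the estimates are within a factor $1+\varepsilon/2$, then $g_s$ is a plurality predictor for $W_s$. Next estimate $\mathrm{err}(g_s,x)$ to within $\varepsilon/2$, by approximately counting pairs $(\pi,i)$. Let $W_{s+1}$ consist of those $x\in W_s$ whose estimate is at least $1/2-5\varepsilon/2$.

All these computations are deterministic and uniform in $C$ and $S$, and each round adds a constant number of levels of the hierarchy. So the statement that $W_r\ne\emptyset$ for some $S$ is in **PH**. We accept if it holds.

If $DS(C)\le n/\alpha$, then Lemma 3.3 applies in every round. For every $S$ we get $|W_r|\le q^ne^{-r\varepsilon^3n/2}<1$, and we reject.

If $DS(C)\ge n$, then for some $S$ the set $W_0$ contains a pseudo-cube $B$. A word deleted in passing from $W_s$ to $W_{s+1}$ has $\mathrm{err}(g_s,x)<1/2-2\varepsilon$. Apply Lemma 3.1 to the original $B$ and each $g_s$. The fraction of $B$ ever deleted is at most $re^{-2\varepsilon^3n}/(2\varepsilon)<1$, and we accept. □

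Schäfer [15, Theorem 3.2] reduces satisfiability to distinguishing VC dimension 0 from large VC dimension. Together with the theorem this gives the following.

**Corollary 3.5** *For $q\ge2$ and $\alpha>2$, the problem* $\alpha$-GAP DS$_q$ *can be solved in polynomial time if and only if $\mathbf P=\mathbf{NP}$.*

## 4 Factors below two

We now show that the constant 2 cannot be lowered. The construction cuts holes into a product of cycles and glues copies of it along the holes, in the spirit of Davis's reflection trick [4]. Each hole gives access to one position of the class from Lemma 2.5.

**Theorem 4.1** *For every $1<\alpha<2$ there is a $q$ such that* $\alpha$-GAP DS$_q$ *is* **EXP**-*complete.*

**Proof** Choose an integer $w$ with $2w/(w+3)\ge\alpha$, and let $m=w^2$. The constant $\delta$, and with it $k$, will be chosen below.

*Blocks.* Start with $m$ empty cyclic lists. An empty list has one gap, and a list with $\ell\ge1$ entries has $\ell$ gaps. We proceed in stages $s=2,\ldots,m$.

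At stage $s$, consider every set $J$ of $s$ lists and every choice of one gap from each list in $J$, the gaps being those present when the stage began. For each such choice create a *gadget* $\gamma$ with $k$ *holes* $(\gamma,1),\ldots,(\gamma,k)$. For each of these holes $h$ put $J_h=J$, and insert one *mark* of $h$ into each of the chosen gaps. The order of the new marks within a gap does not matter.

After the last stage, turn each list into a cycle whose edges are alternately its marks and new *plain* edges. Every vertex $v$ lies on exactly one mark, whose hole we call $h(v)$. Color the vertices of each cycle alternately 0 and 1. These $m$ cycles form a *block*.

If each list has at most $\ell$ gaps, the next stage creates at most $2^m\ell^m$ gadgets. So for fixed $m$, the total number $G$ of gadgets is bounded by a polynomial in $k$. Since $k=O(\log(1/\delta))$, we can fix $\delta$ with $2\delta G\le1/w$. A block now has constant size.

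*The class.* Take $H$ from Lemma 2.5. We may assume $\delta n\ge G$, as this excludes only finitely many $z$. Add fewer than $G$ registers ranging freely over $\{0,1\}^k$, so that there are $LG$ registers for some integer $L$. If $z\in A$, then $H$ still contains a pseudo-cube. If $z\notin A$, every shattered union of registers has fewer than $\delta n+G\le2\delta LG\le L/w$ registers.

Take $L$ blocks and identify their gadgets with the registers. The holes then correspond to the positions, and we write a word of $H$ as $y=(y_h)$.

A *placement* $e$ chooses an edge $e_j$ in every cycle $j$. It *falls into* the hole $h$ if $e_j$ is the mark of $h$ for all $j\in J_h$. It is *legal* if it falls into no hole. In particular, placements on plain edges are legal.

The universe has two points, $(j,0)$ and $(j,1)$, for every cycle $j$. There is a concept for every legal $e$ and every $y\in H$. If $v$ is the endpoint of $e_j$ of color $b$, the label of this concept at $(j,b)$ is
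$$\bigl(v,\ (y_h : j\in J_h,\ h\ne h(v))\bigr).$$
We say that the label *shows* these entries $y_h$. The two labels on a plain edge of cycle $j$ together show every $y_h$ with $j\in J_h$.

Naming vertices and holes within their block, we need only a constant number $q$ of labels. The class is generated by a circuit of polynomial size. We will prove that its dimension is $2mL$ if $z\in A$, and at most $(m+3w)L$ otherwise. The ratio is $2w/(w+3)\ge\alpha$, as required.

($z\in A$) Let $B\subseteq H$ be a pseudo-cube. We claim that the concepts $(e,y)$ with $y\in B$ form a pseudo-cube on all $2mL$ points.

Fix such a concept and a point $(j,b)$. Write $e_j=uv$, where $v$ has color $b$. Obtain $e'$ by replacing $e_j$ with the other edge at $u$. If $e'$ is legal, then $(e',y)$ is the required neighbor.

Otherwise $e'$ falls into a hole $h$. Since $e$ is legal, $e'_j$ is the mark of $h$. So $e_j$ is plain and the label at $v$ shows $y_h$. No other label shows $y_h$, because $h(u)=h$ and all other cycles of $J_h$ are on the marks of $h$. Let $y'$ be an $h$-neighbor of $y$ in $B$. Then $(e,y')$ is the required neighbor.

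($z\notin A$) Let $S$ be shattered, with pseudo-cube $P$. Call a block *heavy* if $S$ contains at least $m+2w$ of its $2m$ points. We will find one register in each heavy block such that $H$ shatters the union of these registers. Then there are fewer than $L/w$ heavy blocks, and
$$|S|\le(m+2w)L+mL/w=(m+3w)L.$$

Call a cycle *full*, *single* or *empty* according to whether $S$ contains two, one or none of its points. Fix a word of $P$, and keep only those words of $P$ that agree with it on the single cycles. Every remaining word still has neighbors at all points of full cycles, and each single cycle now has a fixed vertex.

A word of $P$ determines the edge $e_j=uv$ of every full cycle $j$. To *step* across $u$ is to pass to a neighbor in $P$ at the point labelled by $v$. The new edge still contains $u$. The step *moves* if the new edge is the other edge at $u$, and it *stalls* if the edge is $e_j$ again.

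In a stall, some entry $y_h$ shown at $v$ changes. No other label on $S$ can show this entry, since those labels do not change. In particular the label at $u$ does not show it, so $h=h(u)\ne h(v)$. We have proved:

(∗) *If a step across $u$ stalls, then $e_j$ is plain, exactly the entry $y_{h(u)}$ changes, and no other label on $S$ shows this entry.*

Thus steps from marks always move. So there is a word $p_0\in P$ in which all full cycles are on plain edges.

Consider a heavy block, with the set $F$ of full cycles and the set $E$ of empty cycles. It has $m+|F|-|E|$ points in $S$, so $|F|\ge|E|+2w$. Call a hole $h$ of this block a *wall* if $J_h$ contains exactly one full cycle, and the fixed vertex of every single cycle in $J_h$ lies on the mark of $h$. By (∗), as long as the other full cycles are on plain edges, a step can stall only in front of the mark of a wall.

Set $s=|E|+w+1$. If $h$ is a wall from stage $s$ or later, then $J_h$ contains at least $s-1-|E|=w$ single cycles. Different walls have no single cycle in common, because a vertex lies on only one mark. There are fewer than $w^2$ single cycles, so there are at most $w-1$ such walls. Since $|F|-(w-1)\ge s$, we can choose a set $J$ of $s$ full cycles, none of which carries a mark of such a wall.

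For $j\in J$, delete from cycle $j$ the marks of the stages before $s$. Let $A_j$ be the remaining arc that contains the edge of $p_0$. These arcs correspond to gaps at the beginning of stage $s$, so a gadget $\gamma$ was created for them. This is the register we choose in the block. The arcs $A_j$ contain no mark of any wall.

Let $P_0$ consist of the words of $P$ in which all full cycles are on plain edges and, in every heavy block, each cycle $j\in J$ is in $A_j$. It contains $p_0$. Each $p\in P_0$ shows all entries of the chosen registers. These entries form a word $y(p)$ in the restriction of $H$ to those registers. We claim that the words $y(p)$ form a pseudo-cube.

Let $p\in P_0$, and let $h$ be a hole of a chosen gadget $\gamma$. Fix $j_0\in J$, and take the following steps within the block of $\gamma$.

1. One at a time, walk each cycle $j\in J$ along $A_j$ to a plain edge next to the mark of $h$. No step stalls, since there are no walls on the way. During each walk another cycle of $J$ rests on a plain edge, so the entries of $\gamma$ are unchanged.
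2. Step each cycle of $J\setminus\{j_0\}$ onto the mark of $h$. Cycle $j_0$ shows all entries of $\gamma$. So these entries are unchanged, and by (∗) the steps move.
3. Step cycle $j_0$ towards the mark of $h$. This step cannot move, since the placement would fall into $h$. So it stalls, and changes exactly $y_h$.
4. Step the cycles of $J\setminus\{j_0\}$ off their marks. These steps move, and cycle $j_0$ preserves the new entries of $\gamma$.

We arrive at a word $p'\in P_0$ for which $y(p')$ is an $h$-neighbor of $y(p)$. This proves the claim, and with it the theorem. □

## 5 Further Research

Let $\alpha_q$ be the supremum of the factors for which the gap problem with $q\ge3$ labels is **EXP**-hard. Unless $\mathbf{PH}=\mathbf{EXP}$, we have shown that
$$1.01\le\alpha_3\le\alpha_4\le\cdots\le2\qquad\text{and}\qquad\lim_{q\to\infty}\alpha_q=2.$$
We have not determined any single $\alpha_q$. Is $\alpha_3$ already 2? By [11], the problem with three labels is at least $\Sigma_3^p$-hard for every factor below 2. Our theorems also leave open the factor 2 itself.

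The algorithm of Theorem 3.4 uses $O(\varepsilon^{-3}\log q)$ levels of the hierarchy, whereas for two labels **AM** suffices [11]. The obstacle is that a plurality vote requires upper bounds on the sizes of sets as well as lower bounds. It would be interesting to know whether one fixed level, or even **AM**, suffices for all $q$ and all $\alpha>2$.
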